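# Near-Optimal Shipper Collaboration in the Plane with a Small Length Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Shippers who pool their truckload lanes want to combine them into short tours with little empty travel. The length constrained lane covering problem of Ergun, Kuyzu and Savelsbergh asks for a cheapest set of cycles, each of length at most $B$, that covers a given set of arcs. For instances in the Euclidean plane and every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm that finds a cover of cost at most $1+\varepsilon$ times the optimum, using tours of length at most $(1+\varepsilon)B$. The number of tours and the number of lanes in a tour are arbitrary. The tolerance is necessary: with an exact length bound the planar problem is APX-hard. The algorithm can also enforce, exactly, a bound $K$ on the number of lanes in a tour. It then runs in quasi-polynomial time, and in polynomial time if $K\le 2^{O(\sqrt{\log n})}$ or if the $n$ lane lengths are within a constant factor of each other. If empty moves count toward $K$, the problem is APX-hard already for $K=3$.

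## 1 Introduction

A truck that has delivered a load usually has to drive empty to its next pickup. Shippers can reduce this repositioning by pooling their regular lanes and offering them to a carrier as closed tours. Ergun, Kuyzu and Savelsbergh [6] formulated the selection of these tours as the lane covering problem on a Euclidean digraph. Without restrictions on the tours it is a network flow problem. Drivers must return home, however, so in practice the length of a tour or its number of legs is limited.

Under such limits the known guarantees are weak. Serving every lane by its own round trip is a 2-approximation, and the best published ratio that we know of is $1+\ln 2\approx 1.69$, with smaller constants for small cycle sizes [10]. This ratio holds in all metrics and makes no use of geography. It leaves open whether an efficient algorithm can recover essentially all of the benefit of collaboration on a map.

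We answer this question for the Euclidean plane. A cover of cost within a factor $1+\varepsilon$ of the optimum can be found in polynomial time if the length limit may be exceeded by a factor $1+\varepsilon$ (Theorem 3). This is impossible with an exact limit unless P = NP (Theorem 1). The obstruction is caused by long lanes: if no lane is longer than $\beta$ times the limit, the limit can be met exactly with ratio $1+4\beta+\varepsilon$ (Theorem 4).

A limit on the number of loaded legs needs no tolerance, although our running time for it is in general only quasi-polynomial. A limit that also counts empty legs rules out a polynomial time scheme unless P = NP (Theorem 2).

The algorithm does not enumerate cycles of lanes, the step identified in [6] as the main computational obstacle. It treats tours with the same coarse itinerary together, as a small number of integer flows. We show that suitable flows can be found by dynamic programming and then reassembled into tours of nearly equal length.

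## 2 Problem Definition and Complexity

### 2.1 Lane Covering Problem

An *arc* is a directed segment in the plane, and $c(F)$ is the total Euclidean length of a multiset $F$ of arcs. An instance is a multiset $L$ of $n$ arcs of positive length, called *lanes*. A *tour* is a cyclic sequence of lanes in which the head of each lane is joined to the tail of the next by a straight *deadhead*, omitted if the two points coincide. A *cover* is a set of tours that contains each lane exactly once, and its cost is its total length. A tour that revisits a node splits into simple cycles, so this is the problem of [6] on a complete digraph.

By the triangle inequality, a closed walk can be shortcut to a tour on any nonempty subset of its lanes. To *release* a lane $e$ is to remove it from its walk and serve it by its own round trip. This raises the cost by at most $2c(e)$.

An *imbalance* is a finitely supported integer function $\nu$ on the plane whose values sum to zero. Let $\delta_z$ be the unit mass at $z$, and put
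$$\partial F=\sum_{(a,b)\in F}(\delta_b-\delta_a),\qquad |\nu|_1=\sum_z|\nu(z)|,\qquad \|\nu\|=\min\{c(F):\partial F=\nu\}.$$
Computing $\|\nu\|$ is a transportation problem. The function $\|\cdot\|$ is symmetric and satisfies the triangle inequality. As is customary for Euclidean algorithms, we count an operation on real numbers, including a square root or a rounding, as one step.

### 2.2 Constrained Lane Covering Problems

A tour is *feasible* if it has length at most $B$ and contains at most $K$ lanes. Either bound may be infinite. We assume $K\ge1$ and $2c(e)\le B$ for every lane $e$. The least cost of a cover by feasible tours is denoted by OPT, so $c(L)\le \mathrm{OPT}\le 2c(L)$.

The case $K=\infty$ is the length constrained problem (LCLCP) of [6]. The cardinality constrained problem (CCLCP) of [6] bounds the number of lanes and deadheads together. When no lane ends where another begins, a bound of $K$ arcs is the same as a bound of $\lfloor K/2\rfloor$ lanes.

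We first show what cannot be achieved. Both reductions start from the well-known hard problem of packing triangles, which we need in a particular form. Call a digraph $\Gamma=(V,E)$ *layered* if it has no isolated nodes and $V$ is partitioned into $V_0,V_1,V_2$ so that every arc goes from some $V_j$ to $V_{j+1}$, with indices modulo 3. Let $t(\Gamma)$ be the maximum number of arc-disjoint triangles.

**Lemma 1** *For some $\gamma>0$ it is NP-hard to estimate $t(\Gamma)$ within $\gamma|E|$ in layered digraphs.*

**Proof:** Independent set is APX-hard in graphs $J$ of maximum degree three [1]. Since $\alpha(J)\ge |V(J)|/4$, it is NP-hard to estimate $\alpha(J)$ within some fixed fraction of $|V(J)|$.

For each vertex $v$ of $J$, create a layered triangle $T_v$ on three new nodes. For each edge $vw$, take a side $(z_0,z_1)$ of $T_v$ and a side $(z_k,z_{k+1})$ of $T_w$, using no side twice. If $z_0\in V_j$ and $z_k\in V_{j'}$, the index $k\in\{6,8,10\}$ is chosen so that $k\equiv j'-j \pmod 3$. Add new nodes $z_i\in V_{j+i}$ for $2\le i<k$. Join any two of $z_0,\dots,z_{k+1}$ whose indices differ by one or two, directing the arcs according to the layers.

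The only triangles are the $T_v$ and the triples $z_iz_{i+1}z_{i+2}$. Call two triangles adjacent if they share an arc. The resulting graph is $J$ with each edge subdivided by its even number $k$ of vertices. Hence $t(\Gamma)=\alpha(J)+\sum k/2$, while $|E|=O(|V(J)|)$. □

**Theorem 1** *LCLCP is APX-hard in the Euclidean plane.*

**Proof:** Let $\Gamma$ be layered with $|E|$ large. Number its nodes $1,\dots,|V|$ and put $\eta=|E|^{-3}$. Take an equiangular hexagon $P_0Q_1P_1Q_2P_2Q_0$ with $|P_jQ_{j+1}|=3$ and $|Q_jP_j|=2$. The distances from $Q_{j+1}$ to $P_{j+1}$, $P_j$ and $P_{j+2}$ are 2, 3 and 5. Let $u_j$ be the unit vector from $Q_j$ toward $P_j$, and let $v_j$ be a unit vector perpendicular to it.

For each arc $(x,y)$ with $x\in V_j$, create a lane from
$$P_j+\eta x\,v_j\qquad\text{to}\qquad Q_{j+1}+\eta y\,v_{j+1}+q\,u_{j+1},$$
where $q$ is chosen so that the lane has length $3+q$. Such a $q=O(\eta|E|)$ exists. Indeed, the length minus $q$ is $3+O(\eta|E|)$ at $q=0$, and its derivative near zero is close to $\cos 60^\circ-1=-1/2$.

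Call a lane together with the following deadhead a *step*. If the next lane comes from an arc with tail $y'\in V_{j+1}$, the step has length
$$3+q+\sqrt{(2-q)^2+\eta^2(y-y')^2}.$$
This equals 5 if $y=y'$, and is at least $5+\eta^2/5$ otherwise. If the next tail is in $V_j$ or $V_{j+2}$, the step has length 6 or 8 respectively, up to $O(\eta|E|)$.

Set $B=15+\eta^2/10$. The feasible tours with three or more lanes are exactly the triangles of $\Gamma$, and they cost 5 per lane. Up to $O(\eta|E|)$, a tour with one lane costs 6, and a tour with two lanes costs 12 or 13. Therefore
$$\mathrm{OPT}=6|E|-3t(\Gamma)+o(1).$$
These conclusions survive moving each point by at most $\eta^2/1000$, so the coordinates can be made rational with $O(\log|E|)$ bits. Lemma 1 completes the proof. □

**Theorem 2** *CCLCP with at most three arcs per cycle, deadheads included, is APX-hard in the Euclidean plane.*

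**Proof:** Place the nodes of $V_j$ at distinct points within $|E|^{-2}$ of $(j,0)$, for $j=0,1,2$, and make every arc of $\Gamma$ a lane. Let $E'$ be the set of lanes from $V_2$ to $V_0$. For each lane of $E'$, add a companion lane from its head to a new node equally close to $(1,0)$. We ignore errors that total $o(1)$.

Define the saving of a tour as twice the length of its lanes minus its own length. A tour that avoids $E'$ saves nothing, because all its lanes point to the right. A tour with two lanes of $E'$ needs at least four arcs. A tour with one lane of $E'$ has length at least 4. It saves at most 2 unless it has three lanes, in which case it is a triangle of $\Gamma$ and saves 4.

The total saving is thus at most $2|E'|+2t(\Gamma)$. A maximum triangle packing attains this value when the remaining lanes of $E'$ are paired with their companions. Lemma 1 applies again. □

## 3 Literature

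Ergun et al. [6] proved NP-hardness of both constrained problems by reductions that do not embed the instance in the plane. They showed that a greedy algorithm for CCLCP has ratio at most 2 and conjectured the ratio 1.5. Immorlica, Mahdian and Mirrokni [10] proved the bound $1+\ln2$ for metric lengths and showed that it is tight for greedy. They also improved the ratio for small cycle sizes and proved APX-hardness of bounded cycle cover problems in graphs. Later work includes heuristics for time windows [7] and the study of stable coalitions [11]. We know of no published approximation scheme for lane covering with tours of unbounded size. Covering all lanes by a single unrestricted tour is the stacker crane problem [8].

Several of our tools have precedents. We use the shifting technique of Hochbaum and Maass [9] and the shifted quadtree of Arora [2]. Objects that are cut far above their own scale are treated separately, as in Cohen-Addad et al. [4]. Das and Mathieu [5] rounded loads geometrically in a quasi-polynomial scheme for capacitated vehicle routing. Closest to Section 4.2 is the $n^{O(\log\log n)}$ scheme of Sitters [12] for that problem, which groups tours into types by anchor points and exchanges segments between tours. Lemma 3 is an integer form of the classical entropy estimate for functions of bounded variation [3].

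Lane covering differs from these routing problems in that there is no depot and the lanes are directed. The lanes can force arbitrarily many deadheads to cross a line in the same direction, so Arora's patching cannot make the number of crossings small. We keep the crossings and compress their description.

## 4 Solution Approach

Let $k=\min\{K,n\}$, and let $\Delta$ be the ratio of the longest to the shortest lane length. Put $\sigma=1$ if $K=\infty$, and $\sigma=\log_2(2\min\{k,\Delta\})$ otherwise. The notation $O_\varepsilon$ hides factors that depend only on $\varepsilon$. All other implied constants are absolute.

**Theorem 3** *For every $\varepsilon>0$ there is a deterministic algorithm that, given lanes in the Euclidean plane and bounds $B$ and $K$, finds a cover of cost at most $(1+\varepsilon)\mathrm{OPT}$ in which every tour has at most $K$ lanes and length at most $(1+\varepsilon)B$. Its running time is*
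$$n^{O(1)}\,(2k)^{O_\varepsilon(\sigma)}.$$
*In particular, it is polynomial for LCLCP, for $K\le 2^{O(\sqrt{\log n})}$, and for arbitrary $K$ when $\Delta$ is bounded.*

The proof occupies this section. We assume that $\varepsilon\le 1/64$ is a power of two, and prove the theorem with $1+O(\varepsilon)$ in place of $1+\varepsilon$.

### 4.1 Preprocessing

**Separating lengths.** Put $Q=k/\varepsilon$, and let band $j$ consist of the lanes with length in $[Q^j,Q^{j+1})$. For some residue of $j$ modulo $1/\varepsilon$, the corresponding bands have total length at most $\varepsilon c(L)$. Release their lanes. The other bands form groups of consecutive bands, and lanes in different groups differ in length by a factor greater than $Q$.

In a tour $T$ of an optimal cover, keep only the lanes in the group of its longest remaining lane. The others have total length at most $k\,c(T)/Q=\varepsilon c(T)$ and can be released. Hence the optima of the groups sum to at most $(1+2\varepsilon)\mathrm{OPT}$, and we may treat each group as a separate instance.

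**Rounding endpoints.** For $x>0$, let $G(x)=u\mathbb Z^2$, where $u$ is the largest integer power of two not exceeding $x$. Thus $G(x)\subseteq G(y)$ when $x\ge y$. Move the ends of each lane $e$ to nearest points of $G(\varepsilon c(e))$, and replace $B$ by $(1+4\varepsilon)B$. The length of every tour changes by a factor between $1-4\varepsilon$ and $1+4\varepsilon$, so it suffices to solve the rounded instance. In that instance
$$\text{the ends of every lane } e \text{ lie in } G(\varepsilon c(e)/2), \tag{1}$$
and the extreme lane lengths satisfy $c_{\max}/c_{\min}\le 2\min\{\Delta,Q^{1/\varepsilon}\}$. Lanes with the same tail and the same head are said to have the same *type*.

**Scales.** No tour of an optimal cover is longer than twice the length of its lanes, so we may assume $B\le 2kc_{\max}$. Put $B_0=\min\{B,Kc_{\min}\}$. Every tour of length at most $B_0$ is feasible.

Let $\Lambda_0$ be the largest power of two not exceeding $\varepsilon^2B_0$. The *scales* are $\Lambda_j=2^j\Lambda_0$ for $0\le j\le s$, where $B\le\Lambda_s<2B$. We have $B_0=B$ if $K=\infty$, and $B/B_0\le 2c_{\max}/c_{\min}$ in all cases. Therefore $s=O_\varepsilon(\sigma)$.

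**Cells.** Let $R=\Lambda_s/\varepsilon$, and let $r_0$ be the largest power of two not exceeding $\varepsilon^8c_{\min}$. Note that $r_0\le\varepsilon^5\Lambda_0$. A *shift* is a point $\xi\in r_0\mathbb Z^2\cap[0,R)^2$. For $r=r_0,2r_0,\dots,R$, the *cells* of side $r$ are the half-open squares of the grid $\xi+r\mathbb Z^2$. We write $r_C$ for the side of cell $C$. The cells form quadtrees with $h$ levels, where
$$s\le h=O_\varepsilon(\log 2k).$$
We keep only the trees that contain an end of a lane. There are at most $4^h$ shifts, and at most $2n4^h$ cells for each shift.

Let $g$ be an arc with ends in $r_0\mathbb Z^2$. Let $x_r(g)$ be the number of columns plus the number of rows by which the side-$r$ cells of its two ends differ. The arc meets at most $1+x_r(g)$ cells of side $r$. For a uniformly random shift, the expectation of $x_r(g)$ is the $\ell_1$-length of $g$ divided by $r$. Hence
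$$\mathbb E\,x_r(g)\le 2c(g)/r. \tag{2}$$

For a lane $e$, let $r(e)$ be the largest power of two not exceeding $c(e)/\varepsilon$. If a cell of side $r(e)$ contains $e$, that cell *owns* $e$. Otherwise $e$ is *cut*, which by (2) has probability at most $4\varepsilon$. By (1), the lanes owned by $C$ have their ends in $G(\varepsilon^2r_C/2)$, so they belong to $O_\varepsilon(1)$ types.

### 4.2 Fleet Formulation

Let $\Lambda=\Lambda_j$ with $j\ge1$, let $H$ be a cell of side $\Lambda/\varepsilon$, and put $\rho=\varepsilon^4\Lambda$. The points of $G(\varepsilon^5\Lambda/2)$ in $H$ are *stations*. A lane is *available* if it is owned by a cell contained in $H$.

A *pattern* with *home* $H$ is a cyclic sequence of at most $2\varepsilon^{-4}$ *slots*. Slot $i$ leads from a station $a_i$ to a station $b_i=a_{i+1}$ and is of one of three kinds:

- A *loaded* slot requires $(a_i,b_i)$ to be the type of an available lane longer than $\rho$. It admits the lanes of that type.
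- An *empty* slot admits no lanes.
- A *local* slot requires $|a_ib_i|\le3\rho$. It admits the available lanes of length at most $\rho$ that lie in the disc of radius $3\rho$ about $a_i$.

At most $K$ slots may be loaded. Each home has $O_\varepsilon(1)$ patterns. In addition, each cell of side $\Lambda_0/\varepsilon$ is the home of one *free* pattern, whose single slot admits all available lanes.

A *fleet* for a pattern consists of an integer $m\ge0$ and, for each slot $i$, a multiset $F_i$ of admitted lanes and arbitrary deadheads with
$$\partial F_i=m(\delta_{b_i}-\delta_{a_i}). \tag{3}$$
No lane may be used twice, and each loaded slot must contain exactly $m$ lanes. For a free pattern we set $m=0$, so that (3) reads $\partial F_i=0$.

A fleet does not specify individual tours, and its flows may be disconnected. The next lemma shows that it is nevertheless enough to impose the tour constraints on average.

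**Lemma 2** *Consider a fleet of total length $Y$ with $Z$ lanes. Suppose that its pattern is free, or that*
$$Y\le(1+9\varepsilon)\,m\min\{B,\Lambda\},\qquad Z\le(1+2\varepsilon)\,mK, \tag{4}$$
*where the second condition is omitted if $K=\infty$. In polynomial time we can cover its lanes at cost $(1+O(\varepsilon))\max\{Y,m\Lambda/2\}$ by tours with at most $K$ lanes and length at most $(1+O(\varepsilon))B$.*

**Proof:** Suppose first that the pattern is free. Decompose its arcs into closed walks and shortcut them to tours. These lie in the home, whose diameter is at most $2\varepsilon B_0$. As before, a step is a lane with the following deadhead. Divide each tour of length $y>B_0$ into runs of consecutive steps, ending a run as soon as its length exceeds $B_0/2$. There are at most $3y/B_0$ runs. Closing a run costs at most $2\varepsilon B_0$ and gives a tour of length at most $B_0$, which is feasible. The total increase is at most $6\varepsilon Y$.

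Now suppose that the pattern is not free. We may assume $m\ge1$, since otherwise $Y=0$.

*1. Decomposing the flows.* If $Z>mK$, release the $Z-mK$ shortest lanes and keep their arcs as deadheads. This costs at most $4\varepsilon Y$. Only local slots are affected, because the loaded slots hold at most $mK$ lanes and these are the longest.

By (3), each $F_i$ decomposes into $m$ walks from $a_i$ to $b_i$, called *passages*, and some further closed walks. If $a_i=b_i$, we take trivial passages. In a loaded or empty slot, replace $F_i$ by $m$ copies of the arc $(a_i,b_i)$. This loses no lane and adds no length. In a local slot, shortcut the walks and delete the further closed walks that have no lanes. Everything in that slot then lies within $3\rho$ of $a_i$, so every step has length at most $7\rho$.

*2. Making the walks small.* Define the *size* of a walk as its length divided by $\Lambda$, plus its number of lanes divided by $K$. The total size is at most $(2+9\varepsilon)m$. Put $\tau=\varepsilon^3$, and call a walk in a local slot *heavy* if its size exceeds $\tau$. There are at most $3m/\tau$ heavy walks. The further closed walks that are not heavy are feasible tours, because $\Lambda<2B$, and we output them.

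Divide the steps of each heavy walk into runs, ending a run as soon as its size exceeds $\tau$. There are at most $6m/\tau$ runs in all. Turn each run into a *loop* that starts and ends at $a_i$, at an extra cost of at most $6\rho$. Replace each heavy passage by the deadhead $(a_i,b_i)$. The length increases by at most
$$(6m/\tau)\,6\rho+(3m/\tau)\,3\rho=45\varepsilon m\Lambda,$$
so the total size remains at most $3m$. Each local passage now has size at most $\tau$. Each loop has length at most $2\tau\Lambda$ and size at most $2\tau+1/K$.

*3. Distributing the walks.* Arrange the local passages and loops in *rounds* of $m$ items. The passages of each local slot form one round. The loops fill as few further rounds as possible, the last one padded with empty items. Each of $m$ vehicles will receive one item from every round and one arc from every loaded or empty slot. However the items are assigned, each vehicle receives a closed walk.

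Suppose that $K<1/\tau$. Then every local walk containing a lane was heavy, and every loop has exactly one lane. If $\lambda$ slots are loaded, there are at most $m(K-\lambda)$ loops, so they fill at most $K-\lambda$ rounds. In this case every vehicle automatically receives at most $K$ lanes.

Give each item the vector $v=(\text{length}/\Lambda,\ \text{number of lanes}/K)$, with the second coordinate replaced by zero if $K<1/\tau$. In either case its Euclidean norm is at most $3\tau$, and therefore $\sum|v|^2\le9\tau m$.

Assign the rounds one at a time. Let $D_t$ be the current vector sum of vehicle $t$ minus the average over all vehicles. For a round $v_1,\dots,v_m$ with mean $\bar v$, the quantity $\sum_t D_t\cdot(v_{t+p}-\bar v)$ averages to zero over the cyclic shifts $p$. Choose a shift for which it is nonpositive. Then $\sum_t|D_t|^2$ grows by at most $\sum_t|v_t-\bar v|^2\le\sum_t|v_t|^2$. At the end,
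$$\sum_t|D_t|^2\le9\varepsilon^3m.$$

*4. Repairing the tours.* The average vehicle has length at most $Y/m+45\varepsilon\Lambda\le2\Lambda$. Thus the vehicles with $|D_t|>\varepsilon$ have total length at most
$$\sum_{|D_t|>\varepsilon}(2+|D_t|)\Lambda\le\frac{3\Lambda}{\varepsilon^2}\sum_t|D_t|^2\le27\varepsilon m\Lambda.$$
Release all their lanes. Every other vehicle has length at most $Y/m+46\varepsilon\Lambda\le(1+O(\varepsilon))B$. If $K\ge1/\tau$, it has at most $(1+\varepsilon)K$ lanes, and we release the shortest ones until at most $K$ remain. This costs at most $2\varepsilon$ times its length. All the increases together amount to $O(\varepsilon)(Y+m\Lambda)$. □

### 4.3 Compressing Imbalances

To find the fleets, we must describe how their flows enter and leave each cell. We need relative accuracy of order $1/h$ from only $O_\varepsilon(h)$ bits, apart from one scaling factor. This is where the plane is used: the boundary of a cell is a curve.

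Let $P(C)$ consist of the boundary of $C$ and the points of $G(\varepsilon^6r_C/2)$ in $C$. By following the boundary and then the rows of this lattice, we obtain a path through all of $P(C)$ of length at most $Ar_C$, where $A=O(\varepsilon^{-6})$.

**Lemma 3** *For every cell $C$ and integer $M\ge1$, we can list a set $\mathcal N(C)$ of $2^{O(M)}\log 2n$ imbalances, including zero, with the following property. For every imbalance $\mu$ supported in $P(C)$ with $|\mu|_1\le6n$, some $\nu\in\mathcal N(C)$ satisfies*
$$\|\mu-\nu\|\le 2Ar_C\,|\mu|_1/M.$$

**Proof:** Place markers $p_0,\dots,p_M$ at equal distances along the path. Let $\mathcal N(C)$ consist of the imbalances $u\sum_j w_j\delta_{p_j}$, where $u$ is a power of two with $1\le u\le 6n$, and the $w_j$ are integers with $\sum w_j=0$ and $\sum|w_j|\le3M+1$. There are at most $2^{M+1}\binom{4M+2}{M+1}$ choices of $w$.

Move each unit of $\mu$ to a nearest marker, at total cost at most $Ar_C|\mu|_1/M$. If $|\mu|_1<M$, the result is in $\mathcal N(C)$. Otherwise let $u$ be the largest power of two not exceeding $|\mu|_1/M$. Round the partial sums of the marker values down to multiples of $u$, and let $\nu$ have the rounded partial sums. The last sum remains zero.

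The change is realized by fewer than $u$ arcs between each pair of consecutive markers, so it costs at most $uAr_C\le Ar_C|\mu|_1/M$. Each marker value changes by less than $u$. Hence $\sum|w_j|\le|\mu|_1/u+M+1\le3M+1$. □

From now on $M=\lceil c_0\varepsilon^{-12}h\rceil$, where $c_0$ is a sufficiently large absolute constant.

### 4.4 Plans

Let $\mathcal S$ consist of zero and the integers $\lceil(1+\varepsilon)^j\rceil\le n$ with $j\ge0$. Rounding an integer in $[0,n]$ down to $\mathcal S$ loses at most an $\varepsilon$ fraction of it. Put $\theta=1+\varepsilon/h$ and $y_0=\varepsilon c_{\min}4^{-h}$. For $x>0$, let $\lceil x\rceil_a$ be the least number $a\theta^j\ge x$ with integer $j\ge0$, and let $\lceil0\rceil_a=0$.

A *plan* specifies the following for every pattern $\pi$, with home $H$:

- A number $m_\pi\in\mathcal S$, which is zero if $\pi$ is free.
- For each slot $i$ and cell $C\subseteq H$, a multiset $X_{C,i}$ of lane types owned by $C$ and admitted by $i$, with multiplicities in $\mathcal S$.
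- For each slot $i$ and cell $C\subsetneq H$, an imbalance $\nu_{C,i}\in\mathcal N(C)$.

We let $\nu_{H,i}$ be the right side of (3) with $m=m_\pi$. The following quantities are then defined from the leaves upward. Here $C'$ ranges over the children of $C$, and $i$ over the slots of $\pi$.
$$d_{C,i}=c(X_{C,i})+\Big\|\nu_{C,i}-\sum_{C'}\nu_{C',i}-\partial X_{C,i}\Big\|, \tag{5}$$
$$Y_{C,\pi}=\Big\lceil\sum_{C'}Y_{C',\pi}+\sum_i d_{C,i}\Big\rceil_{y_0},\qquad Z_{C,\pi}=\Big\lceil\sum_{C'}Z_{C',\pi}+\sum_i|X_{C,i}|\Big\rceil_{1}. \tag{6}$$

A plan must satisfy three conditions:

1. No type is used more often than it occurs in $L$.
2. Each loaded slot of $\pi$ receives exactly $m_\pi$ lanes.
3. If $\pi$ is not free, then $Y_{H,\pi}$, $Z_{H,\pi}$ and $m_\pi$ satisfy (4).

Let $U$ be the set of unused lanes and $\Lambda_\pi$ the scale of $\pi$. The *value* of the plan is
$$\sum_\pi\max\{Y_{H,\pi},\,m_\pi\Lambda_\pi/2\}+2c(U).$$

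**Lemma 4** *For some shift there is a plan of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof:** Fix an optimal cover. The scale of a tour $T$ is the least $\Lambda=\Lambda_j$ with $c(T)\le\Lambda$.

*1. Routing through stations.* We replace $T$ by a closed walk $T'$ that does not depend on the shift. If $j=0$, let $T'=T$. Otherwise $c(T)>\Lambda/2$, and we divide $T$ into pieces. Each lane longer than $\rho$ is a piece. The remaining stretches are divided, at points not interior to a lane, into pieces of length at most $2\rho$, all but the last in each stretch having length at least $\rho$. There are at most $2\varepsilon^{-4}$ pieces.

Move each division point to a nearest point of $G(\varepsilon^5\Lambda/2)$. By (1), the ends of the long lanes do not move. Redraw every other piece from its new start, through its lanes, to its new end, using straight deadheads. Such a piece lies within $3\rho$ of its start. In both cases all vertices of $T'$ lie in $r_0\mathbb Z^2$, and
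$$c(T')\le(1+4\varepsilon)c(T),$$
because for $j\ge1$ the added length is at most $2\varepsilon^{-4}\cdot\varepsilon^5\Lambda$.

*2. Choosing the shift.* Put $\Psi(T)=\sum_r\sum_{g\in T'}r\,x_r(g)$. By (2), its expectation is at most $2hc(T')$. Call $T$ *good* if $T'$ lies in one cell of side $\Lambda/\varepsilon$ and
$$\Psi(T)\le 2hc(T')/\varepsilon. \tag{7}$$
By (2) and Markov's inequality, $T$ fails to be good with probability at most $5\varepsilon$. Fix a shift for which the cut lanes and the tours that are not good have total length at most $9\varepsilon\,\mathrm{OPT}$. Discard these tours, and regard the cut lanes in the other tours as deadheads.

*3. Forming fleets.* A lane of a good tour has length at most $\Lambda/2$. Unless it is cut, it is therefore available in the cell of side $\Lambda/\varepsilon$ that contains the tour. So each good tour defines a pattern with that home. Tours of scale $\Lambda_0$ define free patterns. For the other tours, a long lane gives a loaded slot, or an empty slot if it is cut, and every other piece gives a local slot.

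For each pattern that is not free, discard its shortest tours until their number $m_\pi$ belongs to $\mathcal S$. Let $F_i$ be the union of the pieces in slot $i$, or of the whole tours if the pattern is free. For each slot and each type, round the number of lanes down to $\mathcal S$ and regard the surplus as deadheads. Loaded slots are unaffected, since $m_\pi\in\mathcal S$.

This defines the $X_{C,i}$, and $c(U)\le11\varepsilon\,\mathrm{OPT}$. Each $F_i$ satisfies (3) and has at most $3n$ arcs.

Fix a pattern $\pi$ with home $H$, and let $W$ be the sum of $c(T)$ over its retained tours. If $W=0$, we set all its data to zero. Otherwise $W\ge c_{\min}$ and $\sum_ic(F_i)\le(1+4\varepsilon)W$. If $\pi$ is not free, it has at most $m_\pi K$ lanes, and
$$m_\pi\Lambda/2\le W\le m_\pi\min\{B,\Lambda\}. \tag{8}$$

*4. The exact imbalances.* For $C\subseteq H$, let $F_i[C]$ consist of the lanes of $F_i$ owned by $C$ or its descendants, together with the parts inside $C$ of the deadheads of $F_i$. Put $\mu_{C,i}=\partial F_i[C]$. Then $\mu_{H,i}=\nu_{H,i}$. If $\mu$ is used in place of $\nu$ in (5), the transportation term vanishes at every cell that is not a leaf. At a leaf it is at most the deadhead length inside the leaf. With these imbalances, therefore, $\sum_Cd_{C,i}\le c(F_i)$.

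We claim that $\mu_{C,i}$ is supported in $P(C)$, and that
$$\sum_i\sum_{C\subseteq H}r_C|\mu_{C,i}|_1=O(\varepsilon^{-5}hW). \tag{9}$$
To see this, compare $\mu_{C,i}$ with the restriction of $\partial F_i$ to $C$. An arc that misses $C$, or that belongs entirely to $F_i[C]$, contributes equally to both. Thus $\mu_{C,i}$ is a sum of three kinds of terms.

- *The restriction of $\partial F_i$.* This is zero for a free pattern. Otherwise it has mass at most $2m_\pi$ and is supported on stations, which lie in $G(\varepsilon^6r_C/2)$ because $r_C\le\Lambda/\varepsilon$. The sides of the cells in $H$ that contain a given point sum to at most $2\Lambda/\varepsilon$. The contribution to (9) is at most $8\varepsilon^{-5}m_\pi\Lambda\le16\varepsilon^{-5}W$.
- *Deadheads that meet $C$ but are not contained in it.* Each gives mass at most 2 on the boundary of $C$. A deadhead $g$ does so for at most $2x_r(g)$ cells of side $r$. The contribution is at most $4\sum_T\Psi(T)$, which is $O(hW/\varepsilon)$ by (7).
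- *Lanes owned by proper ancestors of $C$.* Each gives unit mass at those of its ends that lie in $C$, and these ends belong to $G(\varepsilon^2r_C/2)$. For one end of a lane $e$, the sides of the cells concerned sum to at most $r(e)\le c(e)/\varepsilon$. The contribution is at most $2W/\varepsilon$.

This proves the claim.

*5. Compression.* Since $|\mu_{C,i}|_1\le6n$, Lemma 3 supplies $\nu_{C,i}\in\mathcal N(C)$ for each $C\ne H$. Each of these imbalances occurs in two of the terms (5). By (9), the replacement increases $\sum_{C,i}d_{C,i}$ by at most
$$\frac{4A}{M}\,O(\varepsilon^{-5}hW)\le\varepsilon W.$$

Finally, $\lceil x\rceil_{y_0}\le\theta x+y_0$ and $\theta^h\le1+2\varepsilon$, and $H$ contains fewer than $4^h$ cells. Therefore
$$Y_{H,\pi}\le\theta^h\big((1+5\varepsilon)W+4^hy_0\big)\le(1+9\varepsilon)W.$$
A nonzero count is at least one, so $Z_{H,\pi}$ is at most $\theta^h$ times the number of lanes in the fleet. With (8), these bounds give (4) for every pattern that is not free. They also show that $\pi$ contributes at most $(1+9\varepsilon)W$ to the value. Summing over the patterns and adding $2c(U)$ gives at most $(1+31\varepsilon)\mathrm{OPT}$. □

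### 4.5 Algorithm

**procedure** FleetCover
**begin**

1. Separate the lanes into groups and round their endpoints.
2. For each group and each shift, compute a plan of minimum value. Keep the best plan for each group.
3. For each slot $i$, let $F_i$ be the union, over all cells $C$ of its home, of $X_{C,i}$ and an optimal set of arcs for the transportation term in (5).
4. Turn each fleet into tours by Lemma 2, release the unused lanes, and restore the original endpoints.

**end**

**Proof of Theorem 3:** In step 3 the imbalances telescope, so $\partial F_i=\nu_{H,i}$. Each pattern thus receives a fleet of length at most $Y_{H,\pi}$ with at most $Z_{H,\pi}$ lanes. Lemmas 2 and 4, with the estimates of Section 4.1, give the stated bounds on the cost and on the tours. It remains to implement step 2.

The plan that uses no lanes has value $2c(L)$, so we may restrict attention to $Y_{C,\pi}\le2c(L)$. Also $Z_{C,\pi}\le2n$. Each of these numbers then has $O_\varepsilon(h(h+\log n))$ possible values.

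Let the *label* of a cell $C$ record $m_\pi$, $Y_{C,\pi}$, $Z_{C,\pi}$ and all $X_{C,i}$ and $\nu_{C,i}$, for every pattern $\pi$ whose home contains $C$. The cell lies in at most $s+1$ homes, so $O_\varepsilon(s)$ slots are involved. It owns $O_\varepsilon(1)$ types. By Lemma 3, the number of labels is
$$2^{O_\varepsilon(s(h+\log\log4n))}.$$

All lanes of one type have the same owner. Hence conditions 1–3, the recurrences (5) and (6), and the consistency of $m_\pi$ can each be checked from the labels of one cell and its four children. Apart from the fixed cost of the cut lanes, the value is a sum of terms that each depend on one label. We can therefore compute, from the leaves upward, the least value of a subtree for each label of its root, by trying all quadruples of child labels.

Including all cells, shifts and groups, the time is $n^{O(1)}2^{O_\varepsilon(s(h+\log\log4n))}$. For any constant $a$ we have $as\log\log4n\le a^2s^2+(\log\log4n)^2$. Since $s\le h$, the time is
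$$n^{O(1)}2^{O_\varepsilon(sh)}=n^{O(1)}(2k)^{O_\varepsilon(\sigma)}.\qquad\square$$

## 5 Exact Length Bounds

In the instances of Theorem 1 every lane has length about $B/5$. We now show that lanes of length comparable to $B$ are the only obstacle to meeting the bound exactly.

**Theorem 4** *Suppose that the lanes lie in the Euclidean plane and have length at most $\beta B$. For every $\varepsilon>0$, a cover by feasible tours of cost at most $(1+4\beta+\varepsilon)\mathrm{OPT}$ can be found in time $n^{O(1)}(2k)^{O_\varepsilon(\sigma)}$. This is polynomial for LCLCP.*

**Proof:** We may assume $\beta\le1/2$ and $\varepsilon\le1$. Put $N=\lceil8/\varepsilon\rceil$ and $\eta=1/(16N^3)$, and apply Theorem 3 with accuracy $\eta$. Consider a resulting tour of length $y>B$. Divide it, as a curve, into $N$ parts of length $t=y/N$, and let $w_0,\dots,w_{N-1}$ be their displacement vectors. Then $|w_j|\le t$ and $\sum w_j=0$.

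We claim that for some $j$,
$$|w_j+w_{j+1}|\le2t-\frac{t}{16N^2}=2t-\eta y.$$
This is clear if $|w_0|\le t/2$. Otherwise some $w_i$ has nonpositive inner product with $w_0$, so $|w_i-w_0|\ge t/2$. Then $|w_{j+1}-w_j|\ge t/(2N)$ for some $j$. The parallelogram law gives $|w_j+w_{j+1}|^2\le4t^2-t^2/(4N^2)$, which implies the claim.

Replace these two parts by their chord, and release all lanes that overlap them. The remaining tour has length at most $(1-\eta)y\le B$. The released lanes have total length at most $2t+2\beta B$, so the cost rises by at most $(4/N+4\beta)y$. The final ratio is at most $(1+\eta)(1+4/N+4\beta)\le1+4\beta+\varepsilon$. □

## 6 Conclusions

In the Euclidean plane, length constrained lane covering can be approximated to any fixed accuracy in polynomial time once an arbitrarily small tolerance on tour length is granted. Without a tolerance this is impossible unless P = NP. The result concerns complexity and is not yet a practical method, since the exponent of the running time grows very quickly as $\varepsilon$ decreases.

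Two questions remain. The first is whether a bound on the number of lanes per tour admits a polynomial time scheme when both $K$ and $\Delta$ are arbitrary. Our running time is quasi-polynomial there because tours of about $\log K$ different scales can compete for the same lanes. The second is whether the polynomial time scheme extends to higher dimensions, where the boundary of a cell is no longer a curve.
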